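# On a Scalar Proof of the Plug-in Property of Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li showed that a single kernel ridge regression (KRR) fit estimates the derivatives of a Hölder or Sobolev function at the minimax rate, up to a logarithmic factor, with probability at least $1-n^{-10}$. We give a short, self-contained proof of this theorem. The noise is treated as one more basis function, so that the noise and the random design are controlled together by one weighted sum of squares of scalar averages. Jensen's inequality bounds this sum regardless of the dependence among its terms, and the Cauchy–Schwarz inequality then bounds the error. The argument uses no operators, no population version of the estimator, and no concentration theorem for vectors, matrices or empirical processes. A variant recovers the authors' general $L_\infty$ bound based on the equivalent kernel, with explicit constants and without their assumption of bounded eigenfunctions.

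## 1 Introduction

A natural way to estimate a derivative of a regression function is to differentiate a fitted curve. Liu and Li (2023, Theorem 14) proved that KRR needs no retuning for this purpose. Suppose the regression function $f_0$ has smoothness $\alpha$, and the kernel has Fourier eigenfunctions with eigenvalues of order $j^{-2\alpha}$. Then the choice $\lambda\asymp(\log n/n)^{2\alpha/(2\alpha+1)}$ gives

$$
\|\hat f_n^{(m)}-f_0^{(m)}\|_2\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{\alpha-m}{2\alpha+1}} \tag{1}
$$

with probability at least $1-n^{-10}$, for every derivative order $m<\alpha-1/2$. They call this the *plug-in property*.

A proof of (1) must control the correlation of the noise with the fitted function, and the gap between the empirical and population norms of the error. Both involve an infinite-dimensional function that depends on the data, and they are usually handled by two separate appeals to concentration theory. In this article, both are handled by one elementary computation with real random variables.

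### 1.1 Related work

Liu and Li derive (1) from the estimate behind their $\tilde{\mathbb H}$-bound (their Theorem 2). That argument passes through a population estimator $f_\lambda$, the integral operators of an equivalent kernel, the Hanson–Wright inequality, and a vector Bernstein inequality of Smale and Zhou (2005). Three further lemmas specialize it to the Fourier setting.

Closely related rates follow from the operator method of Caponnetto and De Vito (2007). Blanchard and Mücke (2018) and Fischer and Steinwart (2020) obtain them on a scale of norms, with tuning that does not depend on the norm. These proofs combine resolvent estimates with Bernstein inequalities for random vectors or operators. Tuo and Zou (2024) and Hou and Li (2026) treat further function classes and derivative losses. Mourtada and Rosasco (2022) avoid concentration by using exchangeability and operator convexity. Their result concerns the expected prediction error and does not give the confidence level in (1).

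The argument closest to ours is that of Eggermont and LaRiccia (2006, Section 5) for smoothing splines. We use their energy identity, centered at $f_0$, and the same kind of $\lambda$-dependent norm. They go on to bound the noise sums and the design sums separately, using Green's function estimates and results of Einmahl and Mason (2005).

Two other ingredients have precedents. The design part of our sum of squares is a squared Hilbert–Schmidt norm written in coordinates, and such norms are standard in the operator method. Convexity bounds for quadratic forms in dependent sub-Gaussian variables are also known (see, *e.g.*, Zajkowski, 2018). Our version uses the hyperbolic cosine, a device familiar from Pinelis (1994). What we contribute is the reduction of the whole theorem to one such bound.

### 1.2 Contributions

1. We prove (1) in full, for both function classes and every $n\ge2$ (Section 4). The proof consists of Lemma 1, Theorem 2 and a rate calculation, and it quotes no result from the works above.

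2. We remove the main tool of the earlier proofs. The shortest route we know from existing results is to combine the energy identity with a Hilbert space concentration theorem, applied once to the noise and once to the covariance. Here the two terms are merged, and that theorem is replaced by one use of Jensen's inequality (Section 3.2).

3. We recover the $\tilde{\mathbb H}$-bound of Liu and Li from the same lemma, without bounded eigenfunctions (Section 3.3). This part is not needed for (1).

### 1.3 Notation

For a function $u$ of one observation, $P_nu$ is its sample average, $Pu$ is its expectation, and $Du=P_nu-Pu$. If $u$ depends on the sample, $P$ integrates over a new observation with the sample held fixed. The norm $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle_2$ refer to the design distribution. A real random variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{sZ}\le e^{vs^2/2}$ for all $s\in\mathbb R$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors. Throughout,

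$$
\delta\in(0,1),\qquad t=\log(3/\delta).
$$

## 2 Model and plug-in KRR estimator

Let $(X_i,y_i)$, $1\le i\le n$, be independent copies of $(X,y)$, where $X$ takes values in a compact set $\mathcal X\subset\mathbb R^d$. Write

$$
y=f_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,
$$

and assume that $\varepsilon$ has variance proxy $\sigma^2$. We do not require $\varepsilon$ to be independent of $X$.

As in Liu and Li (2023), $K$ is a continuous kernel with Mercer expansion $K(x,x')=\sum_{j\ge1}\mu_j\psi_j(x)\psi_j(x')$. The eigenvalues $\mu_j$ are positive and summable, and the $\psi_j$ are orthonormal. The reproducing kernel Hilbert space of $K$ is

$$
\mathbb H=\Big\{g=\sum_{j\ge1}g_j\psi_j:\ \|g\|_{\mathbb H}^2=\sum_{j\ge1}g_j^2/\mu_j<\infty\Big\}.
$$

These series converge uniformly, because $|g(x)|\le K(x,x)^{1/2}\|g\|_{\mathbb H}$.

For $\lambda>0$, the KRR estimator $\hat f_n$ minimizes $P_n(y-f)^2+\lambda\|f\|_{\mathbb H}^2$ over $\mathbb H$, and its derivatives estimate those of $f_0$. We use only its first-order condition,

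$$
P_n[(y-\hat f_n)h]=\lambda\langle\hat f_n,h\rangle_{\mathbb H}\qquad\text{for all }h\in\mathbb H. \tag{2}
$$

## 3 Non-asymptotic analysis

### 3.1 Preliminaries

Put $\nu_j=\mu_j/(\mu_j+\lambda)$, and let $N=\sum_{j\ge1}\nu_j$ be the effective dimension. Errors are measured in the norm

$$
\|g\|_{\tilde{\mathbb H}}^2=\|g\|_2^2+\lambda\|g\|_{\mathbb H}^2=\sum_{j\ge1}g_j^2/\nu_j .
$$

The following lemma assumes nothing about the joint law of its variables.

**Lemma 1.** *Let $(Z_a)$ be a countable family of real random variables with variance proxies $v_a$, where $\sum_av_a\le v<\infty$. Then $W=(\sum_aZ_a^2)^{1/2}$ satisfies*

$$
\mathbb E\cosh(sW)\le e^{vs^2/2}\qquad\text{for all }s>0. \tag{3}
$$

*Any $W\ge0$ that satisfies (3) has $\mathbb P(W>\sqrt{2vz})\le2e^{-z}$ for all $z>0$.*

### 3.2 A bound for kernels with uniformly bounded eigenfunctions

**Theorem 2.** *Suppose that $f_0\in\mathbb H$ and that $\|\psi_j\|_\infty\le C_\psi$ for all $j\ge1$. Let $\mu_*=\max_j\mu_j$ and $\eta=4C_\psi^2N\sqrt{t/n}$. With probability at least $1-\delta$,*

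$$
\max\Big\{1-\eta,\ \frac{\lambda}{\lambda+\mu_*}\Big\}\,\|\hat f_n-f_0\|_{\tilde{\mathbb H}}
\le\sqrt\lambda\,\|f_0\|_{\mathbb H}+4C_\psi^2\,\sigma\sqrt{\frac{Nt}{n}}. \tag{4}
$$

**Remark.** The proof adjoins $\psi_0=\varepsilon/\sigma$ to the basis. The residual $y-\hat f_n(X)$ is then a series in $\psi_0,\psi_1,\dots$, and the only random quantity to be controlled is a weighted sum of the squares of $D[\psi_j\psi_k]$. The second entry of the maximum in (4) serves only to cover small samples.

### 3.3 The $\tilde{\mathbb H}$-bound for general Mercer kernels

When $f_0$ may lie outside $\mathbb H$, it is replaced as the point of comparison by $f_\lambda=\sum_j\nu_j\langle f_0,\psi_j\rangle_2\psi_j$, which lies in $\mathbb H$. For a multi-index $\beta$, let

$$
\tilde\kappa_{\beta}^2=\sup_x\sum_{j\ge1}\nu_j\{\partial^\beta\psi_j(x)\}^2,\qquad \tilde\kappa=\tilde\kappa_0 .
$$

Derivatives of positive order are taken in the interior of $\mathcal X$, and bounds on them pass to their continuous extensions. In this subsection only, we assume that $\varepsilon$ has variance proxy $\sigma^2$ conditionally on $X$. Liu and Li also use this when they apply the Hanson–Wright inequality to a matrix built from the design.

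**Theorem 3 ($\tilde{\mathbb H}$-bound).** *Suppose that $f_0\in C^m(\mathcal X)$, and that $\partial_x^\beta\partial_{x'}^\beta K$ exists and is continuous for $|\beta|\le m$. If $\rho=4\tilde\kappa^2\sqrt{t/n}<1$, then with probability at least $1-\delta$, for all $|\beta|\le m$,*

$$
\|\partial^\beta\hat f_n-\partial^\beta f_0\|_\infty\le\|\partial^\beta f_\lambda-\partial^\beta f_0\|_\infty
+\frac{\tilde\kappa_\beta\tilde\kappa^{-1}\rho}{1-\rho}\|f_\lambda-f_0\|_\infty
+\frac{2\tilde\kappa_\beta\tilde\kappa\sigma}{1-\rho}\sqrt{\frac tn}.
$$

Theorem 2 of Liu and Li has an unspecified constant in place of $2$. In place of $\rho$ it has the larger quantity $\rho+4\tilde\kappa^3t/(3n)$, implicitly assumed to be below one. The right side above increases with $\rho$, so their bound follows.

**Remark.** The original proof applies a concentration inequality for a fixed function (their Lemma 15) to the data-dependent function $\hat f_n-f_\lambda$, a step that requires a uniform version of the inequality. Our estimates hold for all functions in $\mathbb H$ on one event, so this issue does not arise.

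## 4 Nearly minimax rate for the Hölder and Sobolev classes

Let $X$ be uniform on $[0,1]$, and take the Fourier basis

$$
\psi_1=1,\qquad\psi_{2j}(x)=\sqrt2\cos(2\pi jx),\qquad\psi_{2j+1}(x)=\sqrt2\sin(2\pi jx).
$$

Let $K_\alpha$ be any kernel with these eigenfunctions and with $\mu_j\asymp j^{-2\alpha}$. In terms of $f_j=\langle f,\psi_j\rangle_2$, the Hölder and Sobolev classes of Liu and Li are

$$
H^\alpha=\Big\{f:\sum_jj^\alpha|f_j|<\infty\Big\},\qquad
S^\alpha=\Big\{f:\|f\|_{S^\alpha}^2=\sum_jj^{2\alpha}f_j^2<\infty\Big\}.
$$

Since $\|f\|_{S^\alpha}\le\sum_jj^\alpha|f_j|$, we have $H^\alpha\subset S^\alpha$.

**Theorem 4.** *Let $\alpha>1/2$, let $f_0$ belong to $H^\alpha$ or $S^\alpha$, and use the kernel $K_\alpha$ with $\lambda\asymp(t/n)^{2\alpha/(2\alpha+1)}$. With probability at least $1-\delta$, simultaneously for all integers $0\le m\le\alpha$,*

$$
\|\hat f_n^{(m)}-f_0^{(m)}\|_2\le C\,(\|f_0\|_{S^\alpha}+\sigma)\Big(\frac tn\Big)^{\frac{\alpha-m}{2\alpha+1}}.
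$$

*The constant $C$ depends only on $\alpha$ and on the constants in the conditions on $\mu_j$ and $\lambda$. The derivatives are classical for $m<\alpha-1/2$ and are understood in the weak sense otherwise.*

For $\delta=n^{-10}$ and $n\ge2$ we have $t\asymp\log n$. This gives (1), and hence Theorem 14 of Liu and Li, with the same tuning and the same probability.

**Remark.** For fixed $\delta$, the bound has the order $n^{-(\alpha-m)/(2\alpha+1)}$ of Stone (1982), with no logarithm. The order $m$ enters only in the last, deterministic step of the proof, which explains why one value of $\lambda$ serves all derivatives.

## 5 Discussion

Lemma 1 is crude, since it allows all the coordinates to be large together. It suffices here for two reasons. For the noise, it multiplies the effective dimension by $t$, which produces exactly the logarithm present in (1). For the design, it requires $N^2t/n$ to be small. At the optimal tuning $N\asymp(n/t)^{1/(2\alpha+1)}$, so this holds for large $n/t$ whenever $\alpha>1/2$, which is the whole range of the theorem.

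Finer tools remain useful for much smaller $\lambda$ or for a sharper dependence on $\delta$. We have not revisited the $\mathbb H$-bound or the approximation estimates of Liu and Li (their Theorems 4, 6 and 7), on which (1) does not depend.

## Appendix A. Proofs

Sections A.1, A.2 and A.4 form the complete proof of Theorem 4.

### A.1 Proofs in Section 3.1

*Proof of Lemma 1.* By monotone convergence we may take the family to be finite. A variable with $v_a=0$ vanishes almost surely, so for (3) we may also assume that all $v_a>0$ and that $v=\sum_av_a$.

The function $q\mapsto\cosh(s\sqrt q)=\sum_{k\ge0}s^{2k}q^k/(2k)!$ is convex on $[0,\infty)$, and $W^2$ is the average of the numbers $vZ_a^2/v_a$ with weights $v_a/v$. By Jensen's inequality,

$$
\mathbb E\cosh(sW)\le\sum_a\frac{v_a}{v}\,\mathbb E\cosh\big(s\sqrt{v/v_a}\,Z_a\big)\le e^{vs^2/2}.
$$

Given (3), Markov's inequality yields $\mathbb P(W>w)\le2e^{-sw+vs^2/2}$. For $v>0$, take $w=\sqrt{2vz}$ and $s=w/v$. For $v=0$, (3) forces $W=0$ almost surely. ∎

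### A.2 Proofs in Section 3.2

*Proof of Theorem 2.* Set $\psi_0=\varepsilon/\sigma$, with $\psi_0=0$ if $\sigma=0$. Give it the weight $\nu_0=N$, and define

$$
W^2=\sum_{j\ge0}\sum_{k\ge1}\nu_j\nu_k\,\big(D[\psi_j\psi_k]\big)^2 .
$$

We first bound $W$. Since $C_\psi\ge\|\psi_1\|_2=1$, each product $\xi=\psi_j\psi_k$ in this sum satisfies $|\xi|\le C_\psi^2$ if $j\ge1$, and $|\xi|\le C_\psi^2|\psi_0|$ if $j=0$. Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality and $ab\le(a^2+b^2)/2$ give

$$
\mathbb Ee^{s(\xi-\mathbb E\xi)}\le\mathbb E\big[e^{s\xi}e^{-s\xi'}\big]\le\mathbb E\cosh(2s\xi)\le e^{2C_\psi^4s^2}.
$$

The last step uses $\cosh x\le e^{x^2/2}$ when $j\ge1$, and the assumption on $\varepsilon$ when $j=0$. By independence of the observations, $D[\psi_j\psi_k]$ therefore has variance proxy $4C_\psi^4/n$. The weights $\nu_j\nu_k$ sum to $2N^2$. Lemma 1 with $v=8C_\psi^4N^2/n$ and $z=t$ shows that $W\le\eta$ with probability at least $1-\delta$.

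The rest of the proof is deterministic and takes place on this event. For $g,h\in\mathbb H$, expand $\varepsilon-g=\sigma\psi_0-\sum_{j\ge1}g_j\psi_j$ and $h=\sum_{k\ge1}h_k\psi_k$. The Cauchy–Schwarz inequality over the pairs $(j,k)$ gives

$$
\big|D[(\varepsilon-g)h]\big|\le\eta\,\big(\sigma^2/N+\|g\|_{\tilde{\mathbb H}}^2\big)^{1/2}\,\|h\|_{\tilde{\mathbb H}}. \tag{5}
$$

This holds first for finite expansions, and then for all $g,h\in\mathbb H$ by uniform convergence.

Let $\Delta=\hat f_n-f_0$ and $R=\|\Delta\|_{\tilde{\mathbb H}}$. Let $B=\sqrt\lambda\|f_0\|_{\mathbb H}+\eta\sigma/\sqrt N$, which is the right side of (4). With $h=\Delta$, condition (2) reads

$$
\lambda\|\Delta\|_{\mathbb H}^2=P_n[(\varepsilon-\Delta)\Delta]-\lambda\langle f_0,\Delta\rangle_{\mathbb H}. \tag{6}
$$

The last term is at most $\sqrt\lambda\|f_0\|_{\mathbb H}R$ in absolute value. Adding $\|\Delta\|_2^2=-P[(\varepsilon-\Delta)\Delta]$ to (6) and using (5) with $g=h=\Delta$, we obtain

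$$
R^2=D[(\varepsilon-\Delta)\Delta]-\lambda\langle f_0,\Delta\rangle_{\mathbb H}\le\eta R^2+BR.
$$

Hence $(1-\eta)R\le B$.

For the other entry of the maximum, discard $-P_n\Delta^2$ from (6) and use (5) with $g=0$ and $h=\Delta$. This gives $\lambda\|\Delta\|_{\mathbb H}^2\le BR$. Since $R^2\le(\lambda+\mu_*)\|\Delta\|_{\mathbb H}^2$, we get $\lambda R/(\lambda+\mu_*)\le B$. ∎

### A.3 Proofs in Section 3.3

*Proof of Theorem 3.* Let $u=(u_a)$ be a countable family of fixed functions with $\sum_au_a(x)^2\le b^2$ for all $x$. We claim that each of the bounds

$$
\Big\{\sum_a(P_n[\varepsilon u_a])^2\Big\}^{1/2}\le2\sigma b\sqrt{t/n},\qquad
\Big\{\sum_a(Du_a)^2\Big\}^{1/2}\le4b\sqrt{t/n} \tag{7}
$$

fails with probability at most $2e^{-2t}\le\delta/3$.

For the first bound, condition on the design. Then $P_n[\varepsilon u_a]$ has variance proxy $\sigma^2n^{-2}\sum_iu_a(X_i)^2$, and Lemma 1 applies with $v=\sigma^2b^2/n$ and $z=2t$.

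For the second, we use the usual symmetrization. Take an independent copy $(X_i')$ of the design and independent uniform signs $\tau_i$. For a finite family, with $|\cdot|$ the Euclidean norm, Jensen's inequality and the symmetry of $u(X_i)-u(X_i')$ give

$$
\mathbb E\cosh(s|Du|)\le\mathbb E\cosh\Big(s\,\Big|\frac1n\sum_{i=1}^n\tau_i\{u(X_i)-u(X_i')\}\Big|\Big).
$$

Given both designs, coordinate $a$ of the average on the right has variance proxy $n^{-2}\sum_i\{u_a(X_i)-u_a(X_i')\}^2$. These proxies sum to at most $4b^2/n$. By Lemma 1, $|Du|$ satisfies (3) with $v=4b^2/n$, and monotone convergence extends this to countable families. Taking $z=2t$ proves the claim.

Now put $r=f_0-f_\lambda$, $\Delta=\hat f_n-f_\lambda$ and $R=\|\Delta\|_{\tilde{\mathbb H}}$. Since $1-\nu_j=\lambda\nu_j/\mu_j$, we have $P[r\Delta]=\lambda\langle f_\lambda,\Delta\rangle_{\mathbb H}$. Subtracting this from (2) with $h=\Delta$ and adding $P\Delta^2$ to both sides yields

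$$
R^2=P_n[\varepsilon\Delta]+D[r\Delta]-D[\Delta^2].
$$

Write $\Delta=\sum_{j\ge1}c_je_j$ with $e_j=\sqrt{\nu_j}\,\psi_j$, so that $\sum_jc_j^2=R^2$. Apply the first bound in (7) to $(e_j)$, and the second to $(re_j)$ and to $(e_je_k)$. The respective values of $b$ are $\tilde\kappa$, $\tilde\kappa\|r\|_\infty$ and $\tilde\kappa^2$. By the Cauchy–Schwarz inequality, with probability at least $1-\delta$,

$$
R^2\le\big(2\sigma\tilde\kappa\sqrt{t/n}+\rho\tilde\kappa^{-1}\|r\|_\infty\big)R+\rho R^2. \tag{8}
$$

To pass to derivatives we use one textbook fact (Steinwart and Christmann, 2008, Corollary 4.36). Under the stated smoothness of $K$, every $g\in\mathbb H$ is $m$ times continuously differentiable in the interior of $\mathcal X$, and $g\mapsto\partial^\beta g(x)$ is a bounded functional on $\mathbb H$ for each interior $x$ and $|\beta|\le m$. The series for $\Delta$ may therefore be differentiated term by term, which gives

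$$
|\partial^\beta\Delta(x)|=\Big|\sum_jc_j\,\partial^\beta e_j(x)\Big|\le\tilde\kappa_\beta R.
$$

Solving (8) for $R$ and applying the triangle inequality proves the theorem. ∎

### A.4 Proofs in Section 4

*Proof of Theorem 4.* Theorem 2 applies with $C_\psi=\sqrt2$ and $\|f_0\|_{\mathbb H}\asymp\|f_0\|_{S^\alpha}$. Put $J=(n/t)^{1/(2\alpha+1)}$. Then

$$
\lambda\asymp J^{-2\alpha},\qquad\sqrt{t/n}=J^{-\alpha-1/2},\qquad1/\nu_j\asymp1+(j/J)^{2\alpha}.
$$

Since $\alpha>1/2$, it follows that

$$
N\lesssim\int_0^\infty\frac{dx}{1+(x/J)^{2\alpha}}\lesssim J,\qquad\eta\lesssim J^{1/2-\alpha}.
$$

Thus $\eta\le1/2$ once $J$ exceeds a constant $J_0$, while $\lambda$ is bounded below when $J\le J_0$. In either case the maximum in (4) is bounded below by a positive constant. With probability at least $1-\delta$, the error $\Delta=\hat f_n-f_0=\sum_j\Delta_j\psi_j$ therefore satisfies

$$
\|\Delta\|_{\tilde{\mathbb H}}\lesssim(\|f_0\|_{S^\alpha}+\sigma)\,J^{-\alpha}.
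$$

For $0\le m\le\alpha$ we have $(j/J)^{2m}\le1+(j/J)^{2\alpha}\lesssim1/\nu_j$. By Parseval's identity,

$$
\|\Delta^{(m)}\|_2^2\le\sum_j(\pi j)^{2m}\Delta_j^2\lesssim J^{2m}\|\Delta\|_{\tilde{\mathbb H}}^2\lesssim(\|f_0\|_{S^\alpha}+\sigma)^2J^{-2(\alpha-m)},
$$

which is the stated bound. Finally, if $m<\alpha-1/2$, the Cauchy–Schwarz inequality gives $\sum_jj^m|g_j|<\infty$ for every $g\in S^\alpha$. The differentiated series of $f_0$ and $\hat f_n$ then converge uniformly, so their derivatives are classical. ∎

## References

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 18:971–1013.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series, 51:220–237.

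Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, 33:1380–1403.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, 21. arXiv:1702.07254.

Hou, Y. and Li, Y. (2026). Kernel ridge regression over Hölder classes: Function and derivative losses. arXiv:2607.26065.

Liu, Z. and Li, M. (2023). On the estimation of derivatives using plug-in kernel ridge regression estimators. *Journal of Machine Learning Research*, 24. arXiv:2006.01350. Statement numbers refer to the arXiv version.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360. arXiv:2203.08564.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706.

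Smale, S. and Zhou, D.-X. (2005). Shannon sampling II: Connections to learning theory. *Applied and Computational Harmonic Analysis*, 19:285–302.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Zajkowski, K. (2018). Bounds on tail probabilities for quadratic forms in dependent sub-gaussian random variables. arXiv:1809.08569.
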